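\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tphi}{\tilde\phi}
\newcommand{\tA}{\tilde A}
\newcommand{\tB}{\tilde B}
\title{Non-parametric Identifiability of Frailty Models for Bivariate Current Status Data with Competing Risks and a Common Monitoring Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract.} Two related individuals are exposed to competing risks and are inspected once, at a common time whose distribution has support $[0,\tau]$. There are no covariates. We prove that such data identify the shared cause-specific frailty model when both the baseline hazards and the frailty distributions are unspecified. We assume that the cumulative baseline hazards are continuous, that the frailties of different causes are independent with unit means, and that each cause starts to act on both individuals at the same time, before $\tau$. Neither independence, nor finiteness of the means, nor the common onset can be dropped. Next, let the risks be dependent through independent additive factors with known loading vectors $c_r$, and let the baseline hazards be positive and Lipschitz near zero. This model is identifiable if and only if the matrices $c_rc_r^{\top}$ are linearly independent. Under unrestricted dependence between causes, even the baseline hazards need not be identifiable. In the identifiable models above, non-parametric maximum likelihood is consistent if all causes act from time zero and a frailty moment of order greater than one has a known bound.

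\section{Introduction}

A current status observation tells us whether a failure has happened by the time of an inspection and, under competing risks, what caused it. Two related individuals, or two organs of one individual, are usually inspected together. The hearing loss data of Ghosh, Dewanji and Das (2024a) are of this kind, since both ears are examined at one visit. Neither failure time is seen, nor is the order of the two failures. The data give only the margins of the joint distribution and its values on the diagonal (see Jewell et al., 2005, for a single cause).

Frailty models supply the missing structure (Hens et al., 2009; Gorfine and Hsu, 2011). Ghosh, Dewanji and Das (2024a) studied four frailty structures for these data, called shared, correlated, shared cause-specific and correlated cause-specific. They proved identifiability for Gamma frailties and a parametric class of baseline hazards. In later work, they allow non-parametric baseline hazards with Gamma frailties, and report that the model is not identifiable when both parts are non-parametric (Ghosh, Dewanji and Das, 2024b; Ghosh, 2026). This leaves a basic question. Can one inspection reveal the heterogeneity attached to each cause, or must the answer come from a parametric assumption?

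Two lines of earlier work bear on this question. When the two failure times are observed, pairs with a shared frailty identify the baseline hazards non-parametrically. This is due to Honor\'e (1993) for one cause and to Abbring and van den Berg (2003) for competing risks. Their arguments use the joint distribution off the diagonal, which is not available here. The second line concerns a single cause. Under a boundary condition corresponding to a finite frailty mean, an Archimedean copula is determined by its diagonal (Frank, 1996; Sungur and Yang, 1996; Schwarz et al., 2013). Jimenez and Laverny (2026) treat unequal margins. They show, by looking at the first point where a maximum is attained, that a continuous solution of $g(a+b)=g(a)+g(b)$ along a curve is linear if it is differentiable at zero. With competing risks this functional equation is lost. The bivariate distribution belonging to one cause is censored by the other causes, whose own bivariate distributions are unknown, so even its diagonal is not observed.

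In this paper, we show that no parametric assumption is needed in the shared and shared cause-specific models. The main result, Theorem \ref{main}, identifies all baseline hazards and frailty distributions, and hence the whole joint distribution of failure times and causes up to time $\tau$. It requires independent frailties of finite mean, as in the mean condition of Elbers and Ridder (1982), continuous cumulative hazards, and a common onset of each cause in the two individuals. The hazards need not be smooth or comparable with each other. The proof starts from the first-maximum idea above. The new step bounds the effect of the competing causes by counting the oscillations of an analytic function at every scale.

Under independent cause-specific frailties the latent risks of an individual are independent. We therefore also study dependent risks, which cannot be identified from single individuals without restrictions (Tsiatis, 1975). For additive factors with known loadings, and hazards that are positive and Lipschitz near zero, Theorem \ref{factor} gives a necessary and sufficient condition for identifiability. The same rank condition is known from linear factor models in which the factors' sums are observed (Sz\'ekely and Rao, 2000; Bonhomme and Robin, 2010). Theorem \ref{negative} shows that some structure is needed: the identification of baseline hazards by Abbring and van den Berg (2003) does not extend to one inspection.

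Section 2 describes the models and proves the identifiability results. Section 3 deals with maximum likelihood estimation. Section 4 contains concluding remarks.

\section{The Models and Identifiability}

Let $T_k\le\infty$ and $J_k\in\{1,\dots,L\}$ be the failure time and the cause of failure of individual $k$, for $k=1,2$. The pair shares a frailty vector $\epsilon\in[0,\infty)^L$ with law $G$ and Laplace transform $\phi(x)=\E e^{-x\cdot\epsilon}$. We fix the scale by $\E\epsilon_j=1$ for all $j$. Given $\epsilon$, the individuals are independent, with cumulative hazards for cause $j$ equal to
$$\epsilon_jA_j(t)\quad\text{and}\quad\epsilon_jB_j(t),$$
respectively. Write $A=(A_1,\dots,A_L)$ and $B=(B_1,\dots,B_L)$. Let $\cH$ be the set of all pairs $(A,B)$ whose coordinates are finite, continuous and non-decreasing on $[0,\tau]$ and vanish at $0$. The marginal and joint sub-distribution functions are
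\begin{align}
F^{(1)}_j(t)&=-\int_0^t\partial_j\phi(A(u))\,dA_j(u),\qquad
F^{(2)}_j(t)=-\int_0^t\partial_j\phi(B(v))\,dB_j(v),\label{marg}\\
F_{ij}(t_1,t_2)&=\int_0^{t_1}\!\int_0^{t_2}\partial_i\partial_j\phi(A(u)+B(v))\,dB_j(v)\,dA_i(u).\label{joint}
\end{align}

The monitoring time $X$ is independent of the failure times and causes, and its law has support $[0,\tau]$. We observe $X$ and $J_k1\{T_k\le X\}$ for $k=1,2$. By continuity, knowing the conditional law of the observation given $X$ is the same as knowing
\begin{equation}\label{obs}
F^{(1)}_j(t),\quad F^{(2)}_j(t),\quad P_{ij}(t):=F_{ij}(t,t),\qquad 0\le t\le\tau,\quad 1\le i,j\le L.
\end{equation}

\begin{definition}
Let $\cG$ be a class of frailty laws with unit means. A triple $(A,B,G)$ is identifiable within $\cH\times\cG$ if no other triple $(\tA,\tB,\tilde G)\in\cH\times\cG$ gives the same functions \eqref{obs}.
\end{definition}

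Throughout, a tilde marks quantities of the second triple, $|x|=\sum_j|x_j|$ for a vector $x$, and $C$ is a finite constant that may change from line to line. For a non-decreasing function $N$ on an interval starting at $t_0$, we call $t>t_0$ a \emph{record} if $N(t')<N(t)$ for all $t'\in[t_0,t)$. Both identifiability proofs use the following lemma.

\begin{lemma}\label{record}
Let $N\ge0$ and $\Phi$ be continuous and non-decreasing on $[t_0,w]$, and let $u\in[t_0,w)$ satisfy $N(u)>0$. Suppose that for each record $t\in(u,w]$ there is $t'\in[t_0,t)$ with
$$N(t)-N(t')\le N(t)\min\{\tfrac12,\ \Phi(t)-\Phi(t')\}.$$
Then $\log N(w)-\log N(u)\le\log2+2\{\Phi(w)-\Phi(u)\}$.
\end{lemma}

\begin{proof}
Let $t$ be the earliest maximizer of $\log N-2\Phi$ on $[u,w]$. It suffices to show that $N(t)\le2N(u)$, so assume $t>u$. Then $t$ is a record. Since $-\log(1-y)\le2y$ on $[0,\frac12]$, the value of $\log N-2\Phi$ at $t'$ is at least its value at $t$. Hence $t'<u$, and $N(t)\le2N(t')\le2N(u)$.
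\end{proof}

\subsection{Shared cause-specific and shared frailty models}

Let $\cG_{\rm ind}$ be the class of all unit-mean laws under which $\epsilon_1,\dots,\epsilon_L$ are independent. It includes discrete laws, laws with an atom at zero and laws of infinite variance. We say that the causes have a \emph{common onset} if
\begin{equation}\label{onset}
\{t\le\tau:A_j(t)>0\}=\{t\le\tau:B_j(t)>0\}\ne\emptyset,\qquad j=1,\dots,L.
\end{equation}
This holds, in particular, whenever all baseline hazards are positive.

\begin{theorem}\label{main}
Every triple in $\cH\times\cG_{\rm ind}$ that satisfies \eqref{onset} is identifiable within $\cH\times\cG_{\rm ind}$.
\end{theorem}

For a monotone function $\gamma$ and $x<x+b\le s$, we have $|\gamma(x+b)-\gamma(x)|\le|\gamma(s)-\gamma(x)|$. The next lemma bounds the failure of this inequality for an analytic function. Its proof uses two classical facts (DeVore and Lorentz, 1993). By Bernstein's theorem, a function that is holomorphic and bounded by $1$ inside a fixed ellipse has Chebyshev coefficients, on the focal segment, that decay at a fixed geometric rate. By Markov's inequality, a polynomial $p$ of degree $n$ satisfies $\max_I|p'|\le2n^2\max_I|p|/|I|$ on an interval $I$ of length $|I|$.

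\begin{lemma}\label{osc}
Let $\gamma$ be holomorphic with $|\gamma|\le1$ on $\Sigma=\{z:|\arg z|<\pi/4,\ 0<|z|<10\rho\}$, real on the real axis and continuous on $[0,\rho]$. For integers $m\ge1$ and $b>0$, there are finite atomless measures $\nu_{m,b}$ on $[0,\infty)$, depending on $b$ only through $\lfloor\log_2b\rfloor$, with the following properties.
\begin{enumerate}
\item[(a)] If $0\le x<x+b\le s\le\rho$, $M\ge\exp(-2^{m+1})$ and $|\gamma|\le M$ on $[0,s]$, then
$$|\gamma(x+b)-\gamma(x)|\le|\gamma(s)-\gamma(x)|+M\nu_{m,b}([x,s]).$$
\item[(b)] There is an absolute constant $C$ such that, for all $b>0$ and all $y_1\ge y_2\ge\cdots\ge0$,
$$\sum_{m\ge1}\frac{\nu_{m,b}([y_{m+1},y_m])}{m2^m}\le C.$$
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\beta=2^{\lfloor\log_2b\rfloor}$, so that $\beta\le b<2\beta$. Let $\nu^{(0)}$ have density $2/\beta$ on $[0,3\beta]$. For each $i\ge1$ with $a:=2^i\beta\le\rho$, put $n=2^{m+1}+i$. The function $z\mapsto\gamma(az)$ is bounded by $1$ inside a fixed ellipse with foci $\frac12$ and $4$. Truncating its Chebyshev series gives a real polynomial $p$ of degree at most $Cn$ with
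$$|\gamma-p|+a|\gamma'-p'|\le e^{-n}\quad\text{on }[a/2,4a].$$
Let $Z$ consist of the point $4a$ and, unless $p$ is constant, the zeros of $p'$ in $[a,4a]$. It has at most $Cn$ points. Put $h=C_1\min\{1,n^22^{-i}\}$, where $C_1$ is a large absolute constant, and let $\nu^{(i)}$ have density
$$\frac h\beta\,1\{\operatorname{dist}(y,Z)\le\beta\}+\frac{2e^{-i}}a\,1\{a\le y\le4a\}.$$
This measure is supported in $[2^{i-1}\beta,2^{i+3}\beta]$, and its mass is at most
\begin{equation}\label{mass}
C\min\{2^i,\ n,\ n^32^{-i}\}.
\end{equation}
Define $\nu_{m,b}=\sum_{i\ge0}\nu^{(i)}$.

(a) If $x<2\beta$, then $\nu^{(0)}([x,s])\ge2$ and the claim is immediate. Otherwise choose $i\ge1$ with $a\le x<2a$, and note that $e^{-n}\le Me^{-i}$. If $[x,s]$ misses $Z$, then $s<4a$ and $p$ is monotone on $[x,s]$. Therefore
$$|\gamma(x+b)-\gamma(x)|\le|\gamma(s)-\gamma(x)|+2(s-x)e^{-n}/a,$$
and the second term of the density gives the claim. If $[x,s]$ meets $Z$, then $\nu^{(i)}([x,s])\ge h$, because $s-x\ge\beta$. We have $|p|\le2M$ on $[a/2,x+b]$, so Markov's inequality gives $|\gamma'|\le Cn^2M/a$ there. Thus $|\gamma(x+b)-\gamma(x)|\le M\min\{2,Cn^22^{-i}\}\le Mh$.

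(b) By \eqref{mass}, the terms with $i<m/2$ contribute at most $C\sum_m2^{-m/2}$, and those with $i>3m$ contribute at most $C\sum_mm^32^{-m}$. Call $(m,i)$ active if $m/2\le i\le3m$ and $[y_{m+1},y_m]$ meets $[2^{i-1}\beta,2^{i+3}\beta]$. Each active pair contributes at most $C/m$, and the remaining pairs contribute nothing.

If $(m,i)$ and $(m',i')$ are active and $m<m'$, then $2^{i'-1}\beta\le y_{m'}\le y_{m+1}\le2^{i+3}\beta$, so $i'\le i+4$. Hence at most five active pairs have the same value of $m-i$. Moreover, if $m_0$ is the least $m$ in an active pair, then every active pair has $i\le3m_0+4$ and $m\le6m_0+8$. There are thus at most $Cm_0$ active pairs, each contributing at most $C/m_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let a second triple give the same functions \eqref{obs}. Let $\phi_j$ be the Laplace transform of $\epsilon_j$.

\emph{Step 1: the margins.} By \eqref{marg} and independence,
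$$\int_0^t\frac{dF_j^{(1)}}{1-\sum_iF_i^{(1)}}=-\log\phi_j(A_j(t)),$$
and similarly for the second individual. Hence
\begin{equation}\label{same}
\phi_j(A_j)=\tphi_j(\tA_j),\qquad\phi_j(B_j)=\tphi_j(\tB_j).
\end{equation}
The transforms are strictly decreasing, so it suffices to show that $U=\{j:\phi_j\ne\tphi_j\}$ is empty. Suppose that it is not.

As the means equal one, there is $\rho>0$ such that $|\phi_j'+1|\le\frac18$ and $|\tphi_j'+1|\le\frac18$ on $\{\operatorname{Re}z\ge0,\ |z|\le20\rho\}$ for all $j$. For $z\in\Sigma$ and $|w-z|=|z|/2$,
$$|\tphi_j(w)-\phi_j(z)-(z-w)|\le(|w|+|z|)/8<|z-w|.$$
By Rouch\'e's theorem, $\tphi_j(w)=\phi_j(z)$ has exactly one root $w=g_j(z)$ inside this circle, and the root is simple. Thus $g_j=\tphi_j^{-1}\circ\phi_j$ is holomorphic on $\Sigma$, with $g_j'=\phi_j'/(\tphi_j'\circ g_j)$. The function
$$\gamma_j=\log g_j'$$
satisfies the hypotheses of Lemma \ref{osc}, and $g_j(0)=\gamma_j(0)=0$. On $[0,\rho]$ we have $\frac79\le g_j'\le\frac97$.

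Put $s_j=A_j+B_j$. Let $t_0<\tau$ be the last time at which $s_j=0$ for all $j\in U$. Take $t_1>t_0$ with $s_j(t_1)\le\rho$ for all $j\in U$; it will be decreased below. On $[t_0,t_1]$ we have $\tA_j=g_j(A_j)$ and $\tB_j=g_j(B_j)$ for $j\in U$. Define
$$N(t)=\max_{j\in U}\ \max_{0\le y\le s_j(t)}|\gamma_j(y)|.$$
This function is continuous and non-decreasing, and $N(t_0)=0$. It is positive for $t>t_0$, since Laplace transforms that agree on an interval are equal. For $j\in U$ and $x,b\ge0$ with $x+b\le s_j(t)$,
\begin{equation}\label{add}
|g_j(x+b)-g_j(x)-g_j(b)|\le\int_0^b|g_j'(x+y)-g_j'(y)|\,dy\le3bN(t).
\end{equation}

\emph{Step 2: the concordant cells.} Fix $j\in U$ and put
$$W(u,v)=\prod_{i\ne j}\phi_i(A_i(u)+B_i(v)),\qquad q(u,v)=\frac{\phi_j'(A_j(u)+B_j(v))}{\phi_j'(A_j(u))}.$$
The functions $\alpha_1=1-\phi_j(A_j)$ and $\alpha_2=1-\phi_j(B_j)$ are the same for both triples, by \eqref{same}. The part of the integral \eqref{joint} for $P_{jj}(t)$ over $\{v\le u\}$ equals
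$$-\int_{t_0}^t\int_{t_0}^uW(u,v)\,d_vq(u,v)\,d\alpha_1(u).$$
Treating the other part in the same way, we get from $\tilde P_{jj}=P_{jj}$ that
\begin{equation}\label{zero}
\int_{t_0}^tD_1\,d\alpha_1+\int_{t_0}^tD_2\,d\alpha_2=0,\qquad t_0\le t\le t_1.
\end{equation}
Here
$$D_1(t)=\int_{t_0}^tW(t,v)\,d_vq(t,v)-\int_{t_0}^t\tilde W(t,v)\,d_v\tilde q(t,v),$$
and $D_2$ is defined with the individuals interchanged. Both are continuous where $s_j>0$, since $A_j$ and $B_j$ are then positive by \eqref{onset}.

Fix such a time $t$, and write $x=A_j(t)$ and $s=s_j(t)$. Since $q=\tilde q=1$ at $v=t_0$, integration by parts gives
\begin{equation}\label{parts}
D_1(t)=\{\tilde W(q-\tilde q)\}(t,t)-\int_{t_0}^t(q-\tilde q)\,d_v\tilde W+\int_{t_0}^t(W-\tilde W)\,d_vq,
\end{equation}
where the first argument is $t$ throughout. With $b=B_j(v)$,
\begin{equation}\label{logq}
\log q(t,v)-\log\tilde q(t,v)=\gamma_j(x+b)-\gamma_j(x)+\log\frac{\tphi_j'(g_j(x+b))}{\tphi_j'(g_j(x)+g_j(b))}.
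\end{equation}
Let $\theta_j=\phi_j'+\tphi_j'\circ g_j$, a sum of two continuous increasing functions. The two arguments in the last term of \eqref{logq} are at least $g_j(x)+b/2$, and $\tphi_j''$ is decreasing. By \eqref{add}, the absolute value of that term is at most
$$\tfrac{24}7N(t)\,b\,\tphi_j''(g_j(x)+b/2)\le7N(t)\{\theta_j(s)-\theta_j(x)\}.$$

Both $q$ and $\tilde q$ lie in $[\frac79,1]$, so $q-\tilde q$ equals \eqref{logq} times a factor in $[\frac79,1]$. Put $\Lambda=|\tA|+|\tB|$. Then $|d_v\tilde W|\le d\Lambda(v)$ and $\tilde W(t,t)\ge\tilde W(\tau,\tau)>0$. The factors of $W$ and $\tilde W$ with $i\notin U$ coincide, so \eqref{add} gives $|W-\tilde W|\le3L\rho N(t)$. Finally, the variation of $q(t,\cdot)$ on $[t_0,t]$ is at most $\frac87\{\theta_j(s)-\theta_j(x)\}$. Substituting these bounds in \eqref{parts},
\begin{multline}\label{key}
\big|D_1(t)-c(t)\{\gamma_j(s)-\gamma_j(x)\}\big|\\
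\le\int_{t_0}^t|\gamma_j(x+B_j(v))-\gamma_j(x)|\,d\Lambda(v)+CN(t)\{\theta_j(s)-\theta_j(x)\}
\end{multline}
for some $c(t)\ge c_0>0$. The constants $c_0$ and $C$ do not depend on $j$, $t$ or $t_1$. The same bound holds for $D_2$ with $A$ and $B$ interchanged.

\emph{Step 3: an inequality at records.} Let $t$ be a record of $N$. Then some $j\in U$ has $|\gamma_j(s_j(t))|=N(t)$ and $s_j(t')<s_j(t)$ for all $t'<t$. Let $\sigma$ be the sign of $\gamma_j(s_j(t))$. The measure $d\alpha_1+d\alpha_2$ charges every interval $(t',t]$. By \eqref{zero} and continuity, $\sigma D_1(t)$ and $\sigma D_2(t)$ cannot both be positive. Suppose that $\sigma D_1(t)\le0$; the other case is symmetric.

By \eqref{onset}, $0<x<s$. Hence $x=s_j(t')$ for some $t'\in(t_0,t)$, and
$$0<N(t)-N(t')\le\sigma\{\gamma_j(s)-\gamma_j(x)\}=:\Delta.$$
By \eqref{key}, there is a constant $K$, independent of $j$, $t$ and $t_1$, such that
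\begin{equation}\label{Delta}
\Delta\le K\int_{t_0}^t|\gamma_j(x+B_j(v))-\gamma_j(x)|\,d\Lambda(v)+KN(t)\{\theta_j(s)-\theta_j(x)\}.
\end{equation}
Fix $t_1$ so close to $t_0$ that
$$2K\{\Lambda(t_1)-\Lambda(t_0)\}+K\max_{j\in U}\{\theta_j(s_j(t_1))-\theta_j(0)\}\le\tfrac12.$$
Then \eqref{Delta} gives $\Delta\le N(t)/2$.

Let $\nu^j_{m,b}$ be the measures of Lemma \ref{osc} for $\gamma_j$, with $\nu^j_{m,0}=0$. On $[0,\rho]$ define
$$\mu_{jm}=2K\Big[d\theta_j+\int_{t_0}^{t_1}\big(\nu^j_{m,A_j(v)}+\nu^j_{m,B_j(v)}\big)\,d\Lambda(v)\Big],$$
and put $\Phi_m(t)=\sum_{j\in U}\mu_{jm}([0,s_j(t)])$. The measures $\mu_{jm}$ are atomless, and they are finite by Lemma \ref{osc}(b). So $\Phi_m$ is continuous. If $N(t)\ge\exp(-2^{m+1})$, we apply Lemma \ref{osc}(a) with $M=N(t)$ in \eqref{Delta} and obtain $\Delta\le\frac14\Delta+\frac12N(t)\mu_{jm}([x,s])$. Every record at which $N(t)\ge\exp(-2^{m+1})$ therefore satisfies
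$$N(t)-N(t')\le N(t)\min\{\tfrac12,\ \Phi_m(t)-\Phi_m(t')\}.$$

\emph{Step 4: summation over scales.} For all large $m$, choose $u_m\in(t_0,t_1)$ with $N(u_m)=\exp(-2^m)$. These times decrease. Lemma \ref{record}, with $u=u_{m+1}$ and $w=u_m$, gives
$$2^m\le\log2+2\sum_{j\in U}\mu_{jm}\big([s_j(u_{m+1}),s_j(u_m)]\big).$$
Divide by $m2^m$ and sum over $m$. The left side gives a tail of the harmonic series. The right side has a finite sum, by Lemma \ref{osc}(b) and Tonelli's theorem. This contradiction shows that $U$ is empty.
\end{proof}

Let $\cG_{\rm sh}$ be the class of unit-mean laws with $\epsilon_1=\cdots=\epsilon_L$. It defines the shared frailty model.

\begin{corollary}\label{shared}
A triple in $\cH\times\cG_{\rm sh}$ is identifiable within this class if $|A|$ and $|B|$ are positive on the same non-empty set.
\end{corollary}

\begin{proof}
Pool the causes. Theorem \ref{main} with $L=1$ identifies $G$, $|A|$ and $|B|$. Then \eqref{marg} determines each $A_j$ and $B_j$.
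\end{proof}

The single-cause case used here also follows from the argument of Jimenez and Laverny (2026, Lemma 1). The following two examples, both with $L=1$, show that the finite mean and the common onset are needed.

\emph{Infinite mean.} Log-periodic perturbations are a known obstruction to recovering a copula from its diagonal (Jimenez and Laverny, 2026), and semistable laws realize them as frailties. For $0\le\delta\le1$, let
$$\psi_\delta(x)=\int_0^\infty(1-e^{-xy})\,y^{-3/2}\{1+\delta\cos(2\pi\log_2y)\}\,dy.$$
Then $e^{-\psi_\delta}$ is a Laplace transform and $\psi_\delta(2x)=\sqrt2\,\psi_\delta(x)$. With $A=B=\psi_\delta^{-1}$, the marginal and joint survival probabilities at time $t$ are $e^{-t}$ and $e^{-\sqrt2t}$ for every $\delta$. The law with $\delta=1$ is not a rescaling of the law with $\delta=0$.

\emph{Different onsets.} The functions $1,y,y^2,e^{-y},ye^{-y},y^2e^{-y}$ are linearly independent. Hence there are two unit-mean laws on a finite subset of $(0,\infty)$ for which $\chi=\phi-\tphi$ and $\chi'$ vanish at $0$ and $1$, while $\chi''(0)$ and $\chi''(1)$ take any prescribed small values. For $g=\tphi^{-1}\circ\phi$, we have $g(x)=x$, $g'(x)=1$ and $g''(x)=\chi''(x)/\tphi'(x)$ at $x=0,1$. Arrange that $g''(0)=3g''(1)\ne0$. By the implicit function theorem, $\{g(a+b)-g(a)-g(b)\}/b$ vanishes on a curve that leaves $(a,b)=(1,0)$ with slope one. Let $(A,B)$ move along the axis from $(0,0)$ to $(1,0)$ and then along a short piece of this curve. The triples $(A,B,G)$ and $(g(A),g(B),\tilde G)$ give the same functions \eqref{obs}.

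\subsection{Shared factor frailty model}

We now let one source of frailty act on several causes. Suppose that
\begin{equation}\label{fac}
\epsilon=\sum_{r=1}^Rc_rY_r,
\end{equation}
where $Y_1,\dots,Y_R$ are independent and non-negative, with unspecified laws. The loading vectors $c_r\in[0,\infty)^L$ are known, non-zero and pairwise non-proportional, and $\mathbf 1=(1,\dots,1)^{\top}$ is a combination of them with positive coefficients. Let $\cG(c)$ be the class of unit-mean laws of the form \eqref{fac}. We call $(A,B)\in\cH$ \emph{regular} if, on some interval $[0,t_1]$, all the hazards $a_j=A_j'$ and $b_j=B_j'$ exist and are positive and Lipschitz.

\begin{theorem}\label{factor}
If the matrices $c_1c_1^{\top},\dots,c_Rc_R^{\top}$ are linearly independent, then every triple in $\cH\times\cG(c)$ with regular baselines is identifiable within $\cH\times\cG(c)$. If they are linearly dependent, then two distinct such triples have the same marginal and joint sub-distribution functions, even off the diagonal.
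\end{theorem}

\begin{proof}
Assume linear independence, and let a second triple give the same functions \eqref{obs}. Write $\Psi(x)=-\log\phi(x)=\sum_r\psi_r(c_r\cdot x)$, where $\psi_r(y)=-\log\E e^{-yY_r}$. Put
$$\gamma_r(y)=(\psi_r-\tilde\psi_r)'(y)-(\psi_r-\tilde\psi_r)'(0),\qquad s_r=c_r\cdot(A+B),$$
and $N(t)=\max_r\max_{[0,s_r(t)]}|\gamma_r|$. Both laws have unit means, so $\nabla(\Psi-\tilde\Psi)(x)=\sum_rc_r\gamma_r(c_r\cdot x)$. Consequently $\Psi-\tilde\Psi$, $\phi-\tphi$ and their gradients are $O(N(t))$ on the box $0\le x\le A(t)+B(t)$. Below, $0<t\le t_1$, and $t_1$ is decreased finitely many times.

By \eqref{marg}, $\tA_j$ has the continuous derivative $\tilde a_j=a_j\,\partial_j\phi(A)/\partial_j\tphi(\tA)$, and similarly for $\tB_j$. So there is $\kappa>0$ such that all coordinates of $A(t),B(t),\tA(t),\tB(t)$ are at least $2\kappa t$. Put
$$\omega(t)=1+\int|\epsilon|^2e^{-\kappa t|\epsilon|}\,d(G+\tilde G)(\epsilon).$$
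This function is decreasing, and it is integrable at $0$ because the means are finite. In particular, $t\omega(t)\to0$ as $t\to0$. On the convex set $\{x:\min_jx_j\ge2\kappa t\}$, the second derivatives of $\phi$ and $\tphi$ are $O(\omega(t))$ and the third derivatives are $O(\omega(t)/t)$.

Let $e(t)$ be the largest value of any $|\tilde a_j-a_j|$ or $|\tilde b_j-b_j|$ on $[0,t]$. The formulas for $\tilde a_j$ and $\tilde b_j$ give $e(t)\le CN(t)+Ce(t)\sup_{u\le t}u\omega(u)$. For small $t_1$, therefore,
\begin{equation}\label{haz}
e(t)\le CN(t).
\end{equation}

By \eqref{joint},
$$P_{ij}'(t)=\int_0^ta_i(t)b_j(v)\,\partial_i\partial_j\phi(A(t)+B(v))\,dv+\int_0^ta_i(u)b_j(t)\,\partial_i\partial_j\phi(A(u)+B(t))\,du.$$
In the corresponding formula for $\tilde P_{ij}'$, replace $\tA,\tB$ and their derivatives by $A,B$ and theirs. By \eqref{haz} and the derivative bounds, the integrands change by $O(\omega(t)N(t))$. At the arguments $x$ that occur, the identity $\partial_i\partial_j\phi=\phi(\partial_i\Psi\,\partial_j\Psi-\partial_i\partial_j\Psi)$ gives
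$$\partial_i\partial_j(\phi-\tphi)(x)=-\phi(x)\sum_rc_{ri}c_{rj}\gamma_r'(c_r\cdot x)+O(\omega(t)N(t)).$$
The weight $a_i(t)b_j(v)\phi(A(t)+B(v))/(c_r\cdot b(v))$ is Lipschitz in $v$, uniformly in $t$, and equals $a_i(0)b_j(0)/(c_r\cdot b(0))+O(t)$. We integrate it by parts against $d_v\gamma_r(c_r\cdot A(t)+c_r\cdot B(v))$, and treat the second integral in the same way. After division by $a_i(0)b_j(0)$, the equality $P_{ij}'=\tilde P_{ij}'$ becomes
$$\sum_rc_{ri}c_{rj}Z_r(t)=O(t\omega(t)N(t)),\qquad1\le i,j\le L,$$
where
$$Z_r(t)=\frac{\gamma_r(s_r(t))-\gamma_r(c_r\cdot A(t))}{c_r\cdot b(0)}+\frac{\gamma_r(s_r(t))-\gamma_r(c_r\cdot B(t))}{c_r\cdot a(0)}.$$
By linear independence, each $Z_r(t)$ is $O(t\omega(t)N(t))$.

By regularity, there is $\lambda\in(0,1)$ such that $c_r\cdot A(t)$ and $c_r\cdot B(t)$ are at most $s_r(\lambda t)$ for all $r$ and all small $t$. Hence $|\gamma_r(s_r(t))|\le N(\lambda t)+Ct\omega(t)N(t)$. At a record, $N(t)=|\gamma_r(s_r(t))|$ for some $r$, so
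$$N(t)-N(\lambda t)\le Ct\omega(t)N(t).$$
Since $(1-\lambda)t\omega(t)\le\int_{\lambda t}^t\omega$, Lemma \ref{record} applies with $t'=\lambda t$ and $\Phi(t)=C\int_0^t\omega$. It gives $N(t_1)\le CN(u)$ whenever $N(u)>0$. As $N(u)\to0$ when $u\to0$, we must have $N(u)=0$ for some $u>0$. By analyticity, all the $\gamma_r$ vanish, and $G=\tilde G$.

By \eqref{haz}, the baselines agree on $[0,u]$. On $[u,\tau]$, both $A$ and $\tA$ solve the system $dA_j=-dF_j^{(1)}/\partial_j\phi(A)$. Its coefficients are Lipschitz on compact subsets of $(0,\infty)^L$, so Gronwall's inequality gives $A=\tA$. Likewise $B=\tB$.

Conversely, let $\Theta=\sum_r\theta_rc_rc_r^{\top}=0$ with some $\theta_r\ne0$. Write $\mathbf1=\sum_r\mu_rc_r$ with $\mu_r>0$, and put $w_r=|c_r|$. Take $A(t)=B(t)=t\mathbf1$ and, for small $\delta$,
$$\psi_r^\delta(y)=\Big(\frac{\mu_rw_r}3+2\delta\theta_rw_r^2\Big)(1-e^{-y/w_r})+\Big(\frac{\mu_rw_r}3-\delta\theta_rw_r^2\Big)(1-e^{-2y/w_r}).$$
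These are exponents of compound Poisson laws with means $\mu_r$. Different values of $\delta$ give different L\'evy measures for $\epsilon$. With $\chi(y)=(1-e^{-y})^2$,
$$\Psi^\delta(x)-\Psi^0(x)=\delta\sum_r\theta_rw_r^2\,\chi(c_r\cdot x/w_r).$$
At $x=t\mathbf1$, the value, gradient and Hessian of this difference are multiples of $\mathbf1^{\top}\Theta\mathbf1$, $\Theta\mathbf1$ and $\Theta$, so they vanish. Hence \eqref{marg} and \eqref{joint} do not depend on $\delta$.
\end{proof}

The theorem allows as many as $L(L+1)/2$ unspecified factors. In the most familiar factor model, the loadings need not be known.

\begin{corollary}
Let $L\ge3$. Let $\cG$ consist of the unit-mean laws with $\epsilon_j=w_jY_0+Y_j$, where the $w_j>0$ are unknown, $Y_0,\dots,Y_L$ are independent and non-negative with finite variances, and $\operatorname{Var}Y_0=1$. Every triple in $\cH\times\cG$ with regular baselines is identifiable within $\cH\times\cG$.
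\end{corollary}

\begin{proof}
For $i\ne j$, the ratio $P_{ij}(t)/\{F_i^{(1)}(t)F_j^{(2)}(t)\}$ tends to $\E\epsilon_i\epsilon_j=1+w_iw_j$ as $t\to0$. Since $L\ge3$, these limits determine $w$. Now apply Theorem \ref{factor} to $w$ and the $L$ coordinate vectors.
\end{proof}

\subsection{Unrestricted shared frailty vector}

Suppose that nothing is assumed about the dependence among $\epsilon_1,\dots,\epsilon_L$. Completely observed pairs still identify the baseline hazards (Abbring and van den Berg, 2003). One inspection does not.

\begin{theorem}\label{negative}
Let $L=2$. There are two triples with the same functions \eqref{obs}, but with $A\ne\tA$ and $F_{11}\ne\tilde F_{11}$. Both frailty laws have unit means and finite support in $(0,\infty)^2$, and all baseline hazards are positive and analytic on $[0,\tau]$.
\end{theorem}

\begin{proof}
The second triple will be the first with both the individuals and the causes interchanged. Write $x^*=(x_2,x_1)$. For a small $\eta>0$, to be fixed below, put $\alpha=-\eta^2/7$ and
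$$p(x)=\alpha(x_1-x_2)(x_1+x_2)^3+(x_1-x_2)^3(x_1+x_2).$$
The monomials of degree at most four are linearly independent on the grid $\{\frac13,\frac23,1,\frac43,\frac53\}^2$. For small $c>0$, we can therefore perturb the uniform law on this grid to a law $G$ whose Laplace transform differs from the original one by $\frac c2p(x)+O(|x|^5)$. Let $\tilde G$ be the law of $\epsilon^*$. Both laws have unit means. Since $p(x^*)=-p(x)$,
\begin{equation}\label{quartic}
\phi(x)-\tphi(x)=cp(x)+O(|x|^5).
\end{equation}

\emph{Reduction to one equation.} For small $\delta>0$ and $h\in C[0,1]$ near the constant $\eta$, let $f=(1+h,1-h)$. We prescribe the marginal sub-densities $\delta f$ for the first individual and $\delta f^*$ for the second. That is, we solve
\begin{equation}\label{ode}
A_j'=-\delta f_j/\partial_j\phi(A),\qquad B_j'=-\delta f_j^*/\partial_j\phi(B),\qquad A(0)=B(0)=0,
\end{equation}
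and define $\tA,\tB$ in the same way from $\tphi$. By uniqueness, $\tA=B^*$ and $\tB=A^*$, so $\tilde P_{ij}=P_{3-j,3-i}$. Thus $\tilde P_{12}=P_{12}$, $\tilde P_{21}=P_{21}$, $\tilde P_{11}=P_{22}$ and $\tilde P_{22}=P_{11}$. It remains only to arrange that $P_{11}=\tilde P_{11}$.

The difference $F_{11}-\tilde F_{11}$ has density $\delta^2\Delta(u,v)f_1(u)f_2(v)$, where
$$\Delta(u,v)=\frac{\partial_1^2\phi(A(u)+B(v))}{\partial_1\phi(A(u))\,\partial_1\phi(B(v))}-\frac{\partial_1^2\tphi(\tA(u)+\tB(v))}{\partial_1\tphi(\tA(u))\,\partial_1\tphi(\tB(v))}.$$
Put $H(u)=\int_0^uh$. Up to $O(\delta^2)$, we have $A(u)=\delta(u+H(u),u-H(u))$ and $B(u)=A(u)^*$. By \eqref{quartic}, $\tA-A$ and $\tB-B$ are $O(\delta^4)$. Also $\partial_1^2p(x)=12x_1\{\alpha(x_1+x_2)+x_1-x_2\}$. Hence $\Delta=24c\delta^2K_h+O(\delta^3)$, where
$$K_h(u,v)=\{u+v+H(u)-H(v)\}\{\alpha(u+v)+H(u)-H(v)\}.$$
Define
$$e(\delta,h)=\delta^{-2}\Big[f_1(1)\int_0^1\Delta(1,v)f_2(v)\,dv+f_2(1)\int_0^1\Delta(u,1)f_1(u)\,du\Big].$$
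The transforms $\phi$ and $\tphi$ are entire, so the solutions of \eqref{ode} depend holomorphically on complex $(\delta,h)$ near $(0,\eta)$. As $\Delta=O(\delta^2)$, the functional $e$ is holomorphic and bounded there, including at $\delta=0$. Rescaling time in \eqref{ode} shows that
$$(P_{11}-\tilde P_{11})'(t)=\delta^4t^3\,\mathcal E(\delta,h)(t),\qquad\mathcal E(\delta,h)(t):=e(\delta t,h(t\,\cdot)).$$

\emph{Solving the equation.} Let $\mathcal B$ be the real Banach space, under the supremum norm, of functions that are continuous on the closed unit disc, holomorphic inside it and real on $[-1,1]$. For $|t|\le1$, the maps $(\delta,h)\mapsto(\delta t,h(t\,\cdot))$ are linear contractions that fix $(0,\eta)$. So $\mathcal E$ is a continuously differentiable map from a neighbourhood of $(0,\eta)$ in $\mathbb R\times\mathcal B$ into $\mathcal B$. At $\delta=0$,
$$\mathcal E(0,h)(t)=24c\,t^{-3}\frac d{dt}\int_0^t\!\int_0^tK_h(u,v)\{1+h(u)\}\{1-h(v)\}\,du\,dv.$$
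For $h=\eta$, the double integral equals $(1-\eta^2)(7\alpha+\eta^2)t^4/6=0$.

We differentiate at $h=\eta$ in the direction $y$, and put $Y(u)=\int_0^uy$. The term $(u+v)\{Y(u)-Y(v)\}$ integrates to zero by antisymmetry. The derivative of $\mathcal E(0,\cdot)$ is therefore $24c\{\eta\mathcal T+O(\eta^2)\}$ in operator norm, where $\mathcal T$ is the bounded operator
$$\mathcal Ty(t)=t^{-3}\frac d{dt}\int_0^t\!\int_0^t\big[(u^2-v^2)\{y(u)-y(v)\}+2(u-v)\{Y(u)-Y(v)\}\big]\,du\,dv.$$
Direct integration gives
$$\mathcal Tt^n=\frac{2(2n+1)(n+4)}{3(n+1)(n+2)}\,t^n,\qquad n=0,1,\dots.$$
The reciprocal of this multiplier is a linear combination of $1$, $(n+\frac12)^{-1}$ and $(n+4)^{-1}$. These are the multipliers of the identity and of the bounded operators $y\mapsto\int_0^1y(ts)s^{-1/2}ds$ and $y\mapsto\int_0^1y(ts)s^3ds$. Polynomials are dense in $\mathcal B$, so $\mathcal T$ is invertible. Fix $\eta$ so small that the derivative is invertible too. The implicit function theorem gives $h_\delta\in\mathcal B$ with $\mathcal E(\delta,h_\delta)=0$ and $h_\delta\to\eta$ as $\delta\to0$. For small $\delta>0$, the two triples have the same functions \eqref{obs} on $[0,\frac12]$, and their hazards are positive and analytic there.

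\emph{The triples differ.} If $A=\tA$, then \eqref{ode} gives $\partial_1(\phi-\tphi)(A(t))=0$. But for fixed $t>0$, this quantity equals $c\delta^3t^3\{\partial_1p(1+\eta,1-\eta)+o(1)\}$ as $\delta\to0$, and
$$\partial_1p(1+\eta,1-\eta)=8\eta^2(20+4\eta)/7\ne0.$$
So $A\ne\tA$ for small $\delta$. Similarly, $K_\eta(u,0)=(1+\eta)(\alpha+\eta)u^2\ne0$ shows that $F_{11}\ne\tilde F_{11}$. A linear change of time maps $[0,\frac12]$ onto $[0,\tau]$.
\end{proof}

\subsection{Correlated and correlated cause-specific frailty models}

In the other two structures of Ghosh, Dewanji and Das (2024a), the individuals have different frailties. If the joint law of these is unrestricted, identifiability fails even for complete data, in agreement with Ghosh, Dewanji and Das (2024b). A standard Gamma mixture shows this. Let $\Gamma_{kj}$ be independent Gamma processes, independent of $\epsilon$, with $\E e^{-x\Gamma_{kj}(y)}=(1+x)^{-y}$. Starting from a shared cause-specific model, give individual $k$ the frailties $\Gamma_{kj}(\epsilon_j)$, and use the baselines $e^{A_j}-1$ and $e^{B_j}-1$. The new frailties have unit means and are independent across causes. Given $\epsilon$, the individuals are still independent, with cumulative hazards $\epsilon_jA_j$ and $\epsilon_jB_j$. For a frailty common to all causes, use one process for each individual and the baseline increments $e^{|A|}dA_j$ and $e^{|B|}dB_j$.

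\section{Maximum Likelihood Estimation}

For a triple $\xi=(A,B,G)$, let $p_\xi(x,i,j)$ be the probability of observing the states $(i,j)$ at monitoring time $x$, where state $0$ means no failure. For $i,j\ge1$,
$$p_\xi(x,i,j)=P_{ij}(x),\quad p_\xi(x,i,0)=F_i^{(1)}(x)-\sum_lP_{il}(x),\quad p_\xi(x,0,j)=F_j^{(2)}(x)-\sum_lP_{lj}(x),$$
and $p_\xi(x,0,0)=\phi(A(x)+B(x))$. Given $n$ independent observations $(x_l,j_{l1},j_{l2})$, the log-likelihood is $\ell_n(\xi)=\sum_{l=1}^n\log p_\xi(x_l,j_{l1},j_{l2})$.

Let $\cG$ be $\cG_{\rm ind}$, $\cG_{\rm sh}$, or a class $\cG(c)$ with linearly independent $c_rc_r^{\top}$. Unit means are not preserved by weak limits. We therefore fix $\eta>0$ and $K<\infty$, and work in
$$\cG_K=\Big\{G\in\cG:\int|\epsilon|^{1+\eta}dG\le K\Big\}.$$
Let $\hat\xi_n=(\hat A,\hat B,\hat G)\in\cH\times\cG_K$ satisfy $\ell_n(\hat\xi_n)\ge\sup_{\cH\times\cG_K}\ell_n-1$. No sieve or smoothing is applied to the baselines.

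\begin{theorem}
Suppose that the true triple $\xi$ lies in $\cH\times\cG_K$ and that all $A_j$ and $B_j$ are positive on $(0,\tau]$. For $\cG=\cG(c)$, suppose also that the baselines are regular. Then, almost surely, $\hat G\to G$ weakly and, for every $\tau'\in(0,\tau)$,
$$\sup_{t\le\tau'}\big\{|\hat A(t)-A(t)|+|\hat B(t)-B(t)|\big\}\to0,\qquad\max_{i,j}\sup_{t_1,t_2\le\tau'}|\hat F_{ij}(t_1,t_2)-F_{ij}(t_1,t_2)|\to0.$$
\end{theorem}

\begin{proof}
The first step is the usual Hellinger argument (van de Geer, 1993). Let $Q$ be the law of $X$, and write $p=p_\xi$ and $\hat p=p_{\hat\xi_n}$. As a function of $x$, each cell probability takes values in $[0,1]$ and has variation at most $2$. Such functions have finite $L_1(Q)$ bracketing numbers. A bracket $0\le p_-\le p_+$ satisfies
$$\E\big[(\sqrt{p_+}-\sqrt{p_-})/\sqrt p\,\big]\le\sum_{i,j}\int\sqrt{p_+-p_-}\,dQ.$$
So the functions $\sqrt{p_{\xi'}/p}$, with $\xi'\in\cH\times\cG_K$, form a Glivenko--Cantelli class (van der Vaart and Wellner, 1996, Theorems 2.4.1 and 2.7.5). Using $\log y\le2(\sqrt y-1)$, we get, almost surely,
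$$-\frac1n\le\frac{\ell_n(\hat\xi_n)-\ell_n(\xi)}n\le-\sum_{i,j}\int(\sqrt{\hat p}-\sqrt p)^2\,dQ+o(1).$$
Thus the estimates of the functions \eqref{obs} converge in $L_1(Q)$. They are monotone and vanish at $0$, their limits are continuous, and $Q$ has support $[0,\tau]$. Hence they converge uniformly on $[0,\tau']$. Fix a sample sequence on which this holds.

Let $M=|A(\tau)|+|B(\tau)|+1$. Let $\sigma_n$ be the first time at which $|\hat A|+|\hat B|$ reaches $M$, or $\tau'$ if it has not done so by then. The moment bound gives $c>0$ such that $-\partial_j\phi(x)\ge c$ for $|x|\le M$ and for every law in $\cG_K$. By \eqref{marg}, the increments of $\hat A_j$ and $\hat B_j$ on $[0,\sigma_n]$ are at most $1/c$ times those of $\hat F_j^{(1)}$ and $\hat F_j^{(2)}$. The baselines stopped at $\sigma_n$ are therefore equicontinuous. Also, $\cG_K$ is weakly compact; for $\cG(c)$ this follows from $Y_r\le|\epsilon|/|c_r|$.

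Every subsequence thus has a further subsequence along which $\sigma_n\to\sigma$, the stopped baselines converge uniformly to some $(\tA,\tB)$, and $\hat G\to\tilde G\in\cG_K$. By equicontinuity, $\sigma>0$. The conditional sub-distribution functions of the stopped model, given $\epsilon$, are bounded by one and converge uniformly in $t$ and in $\epsilon$ on compact sets. So \eqref{marg} and \eqref{joint} pass to the limit uniformly, and $(\tA,\tB,\tilde G)$ gives the true functions \eqref{obs} on $[0,\sigma]$.

Theorem \ref{main}, Corollary \ref{shared} or Theorem \ref{factor}, applied on $[0,\sigma]$, shows that $\tilde G=G$ and that $(\tA,\tB)=(A,B)$ there. The limit of $|\hat A(\sigma_n)|+|\hat B(\sigma_n)|$ is then at most $M-1$, so $\sigma_n=\tau'$ eventually. All the stated limits hold along the further subsequence, and hence along the whole sequence.
\end{proof}

\section{Concluding Remarks}

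In the shared and shared cause-specific models, under finite means and a common onset, neither Gamma frailties nor parametric hazards are needed for identification. One inspection of each pair determines the frailty laws and the joint distribution on $[0,\tau]^2$, and hence the cross-ratio functions wherever they exist. The assumption that matters is the structure of the frailty across causes and individuals. The proof of Theorem \ref{main} uses only the margins and the concordant cells $P_{jj}$. The discordant cells are then determined by the model and can, in principle, be used to check it.

Several questions remain. Our arguments use inspections arbitrarily close to the onset of each cause, and they do not cover designs that omit this period. We have proved consistency, but no rate of convergence, and we have not studied computation or finite sample behaviour. For dependent risks, the criterion of Theorem \ref{factor} assumes known loadings. We have treated unknown loadings only for one common factor with finite variances and at least three causes.

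\section{References}
\begingroup\parindent0pt\parskip3pt
Abbring, J. H., and van den Berg, G. J. (2003). The identifiability of the mixed proportional hazards competing risks model. Journal of the Royal Statistical Society, Series B, 65, 701--710.

Bonhomme, S., and Robin, J.-M. (2010). Generalized non-parametric deconvolution with an application to earnings dynamics. Review of Economic Studies, 77, 491--533.

DeVore, R. A., and Lorentz, G. G. (1993). Constructive Approximation. Springer.

Elbers, C., and Ridder, G. (1982). True and spurious duration dependence: the identifiability of the proportional hazard model. Review of Economic Studies, 49, 403--409.

Frank, M. J. (1996). Diagonals of copulas and Schr\"oder's equation. Aequationes Mathematicae, 51, 150.

Ghosh, B. (2026). Bivariate Current Status Data with Competing Risks using Frailty Models. Ph.D. thesis, Indian Statistical Institute.

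Ghosh, B., Dewanji, A., and Das, S. (2024a). Parametric analysis of bivariate current status data with competing risks using frailty model. arXiv:2405.05773.

Ghosh, B., Dewanji, A., and Das, S. (2024b). Model identifiability for bivariate failure time data with competing risk: non-parametric cause-specific hazards and Gamma frailty. arXiv:2405.07722.

Gorfine, M., and Hsu, L. (2011). Frailty-based competing risks model for multivariate survival data. Biometrics, 67, 415--426.

Hens, N., Wienke, A., Aerts, M., and Molenberghs, G. (2009). The correlated and shared gamma frailty model for bivariate current status data: an illustration for cross-sectional serological data. Statistics in Medicine, 28, 2785--2800.

Honor\'e, B. E. (1993). Identification results for duration models with multiple spells. Review of Economic Studies, 60, 241--246.

Jewell, N. P., van der Laan, M., and Lei, X. (2005). Bivariate current status data with univariate monitoring times. Biometrika, 92, 847--862.

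Jimenez, S., and Laverny, O. (2026). Identifiability of Archimedean copulas under dependent censoring: bounded radial laws and finite atomic estimation. arXiv:2612.26717.

Schwarz, M., Jongbloed, G., and Van Keilegom, I. (2013). On the identifiability of copulas in bivariate competing risks models. Canadian Journal of Statistics, 41, 291--303.

Sungur, E. A., and Yang, Y. (1996). Diagonal copulas of Archimedean class. Communications in Statistics, Theory and Methods, 25, 1659--1676.

Sz\'ekely, G. J., and Rao, C. R. (2000). Identifiability of distributions of independent random variables by linear combinations and moments. Sankhy\=a, Series A, 62, 193--202.

Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. Proceedings of the National Academy of Sciences, 72, 20--22.

van de Geer, S. (1993). Hellinger-consistency of certain nonparametric maximum likelihood estimators. Annals of Statistics, 21, 14--44.

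van der Vaart, A. W., and Wellner, J. A. (1996). Weak Convergence and Empirical Processes. Springer.
\par\endgroup
\end{document}
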